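\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Gaussian Approximation over Rectangles with a Prescribed Covariance:\\
Lower Bounds and a Threshold at Two Derivatives}
\author{Claude}
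\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For light-tailed summands, Berry--Esseen bounds over rectangles hold at the rate $1/\sqrt n$, up to logarithms, whatever the correlations. We ask how far such bounds can be improved when the covariance is given. We treat a stationary covariance function sampled at $p$ equally spaced points of $[0,1]$, with spectral density of order $(1+|\omega|)^{-2\nu-1}$, and we take the worst case over i.i.d.\ summands with that covariance. For sub-Gaussian entries, the error has exact order $\log^{3/2}(n)/\sqrt n$ if $\nu<2$ and $p$ is a power of $n$. It has exact order $1/\sqrt n$, uniformly in $p$, if $\nu>2$. When only the $q$th moment of the maximum norm is bounded, we find the exponent of $n$ for all $q>2$ and $\nu>0$, on sufficiently fine grids of polynomial size. Smoothness has no effect on this exponent until $\nu=2$. The rate is $1/\sqrt n$ if $(q-3)(\nu-2)>2$, and it is polynomially slower if $(q-3)(\nu-2)<2$.
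\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be centered i.i.d.\ random vectors in $\R^p$ whose covariance matrix $\Sigma$ has unit diagonal. Put $S_n=n^{-1/2}\sum_{i\le n}X_i$ and let $G\sim\mathcal N(0,\Sigma)$. The accuracy of simultaneous inference based on $S_n$ is measured by
\[
\D_n=\sup_{A\in\mathscr R}\big|\PP(S_n\in A)-\PP(G\in A)\big|,
\]
where $\mathscr R$ is the class of products of intervals. Recent work has shown how large $\D_n$ can be when both $\Sigma$ and the law of $X_1$ are chosen adversarially. Often, however, the coordinates are the values of a random curve, and $\Sigma$ comes from a fixed covariance function. This paper determines what such a covariance is worth.

\medskip\noindent\textbf{Prior work.}
Bounds that are logarithmic in $p$ go back to \cite{CCK13}. Rates close to $n^{-1/2}$ were first reached under restrictions on $\Sigma$; see for instance \cite{LLM20,FK21,CCK23,FKLZ23,AL26}. After the near $n^{-1/3}$ bound of \cite{GZ26}, Lopes and Masini \cite{LM26} proved that $\D_n\lesssim n^{-1/2}\log^3(pn)\log n$ for sub-Gaussian entries and every $\Sigma$. Their argument controls the derivatives of certain facet functions, and they name discretized continuous processes as a setting in which degenerate covariances matter. An independent line of work \cite{CCKK26,HC26} gives the bound $n^{-1/2}\log(ep)\,\E\|G\|_\infty$ for bounded entries. Truncation multiplies this by $\sqrt{\log(pn)}$ for sub-Gaussian entries, and it leads to the power $n^{1/q-1/2}$ when $\|X_1\|_\infty$ has $q$ moments.

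The lower bounds in \cite{FK21,CCK23,CCKK26} use covariances built for the purpose, with independent coordinates or clusters of nearly identical ones. As observed in \cite[Section 1.1]{HC26}, covariances with the same value of $\E\|G\|_\infty$ can have different rates. So these examples do not say what happens for a given covariance function. In the other direction, bounds of order $n^{-1/2}$ that do not involve $p$ are obtained in \cite{CK26} for special laws, such as elliptical ones. For the older theory in Banach spaces, where three moments yield only $n^{-1/6}$ in general, see \cite{BGPR00}.

\medskip\noindent\textbf{Summary of results.}
We fix a stationary covariance function whose spectral density has order $(1+|\omega|)^{-2\nu-1}$, and sample it at $p$ equally spaced points of $[0,1]$. Then $\E\|G\|_\infty$ is bounded in $p$. We study the supremum of $\D_n$ over laws with this covariance, so the extremal law may change with $n$ and $p$.

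Theorem~\ref{thm:sg} works under the tail assumption of \cite[Theorem 2.1]{LM26}. If $\nu<2$ and $p$ is a power of $n$, the worst-case error has order $\log^{3/2}(n)/\sqrt n$. Thus the Ornstein--Uhlenbeck covariance, and even that of a continuously differentiable process, permits errors as large as those of independent skewed coordinates. If $\nu>2$, every logarithm disappears.

Theorem~\ref{thm:mom} assumes only $q>2$ moments of $\|X_1\|_\infty$. On sufficiently fine grids of polynomial size, the worst-case error is $n^{-\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac12,\gamma_0\Big\},\qquad
\gamma_0=\frac{(q-2)(\bar\nu-1)}{2(\bar\nu+q-2)},\qquad \bar\nu=\max\{\nu,2\}.
\end{equation}
For $\nu\le2$, this says that the general exponent $1/2-1/q$ cannot be improved. For $\nu>2$, the upper bounds in both theorems go beyond the general ones. They follow from Theorem~\ref{thm:free}, a bound that does not involve $p$ and does not need stationarity.

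\medskip\noindent\textbf{Proof techniques.}
The logarithmic lower bound uses the facet functions of \cite{LM26} in the opposite direction. A nonnegative function that grows quickly must have a large second derivative, as in Glaeser's inequality \cite{Gla63}. Applied to facet functions, this shows that many nearly active constraints force large third derivatives of an orthant probability (Proposition~\ref{prop:glaeser}). When $\nu<2$, a maximizer of the Gaussian process has many close competitors at a positive fraction of the dyadic scales. Each of these $\log n$ scales can carry rare skewed jumps of height $\sqrt{\log n}$, and their effects add up.

The polynomial lower bound moves the high-frequency part of the variance to an event that the sample rarely sees. Rare large summands are a familiar device \cite{RT84,CCKK26}. The point here is to measure the effect of the missing frequencies, which is linear in their amplitude for $\nu<2$ and quadratic for $\nu>2$.

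For the upper bound, we smooth by a random quadratic polynomial. A rectangle then becomes a polytope in $\R^3$, and the third derivative of its measure is a sum over facets, edges and vertices. Formulas of this kind appear in \cite{Law91,FKLZ23} and, for second derivatives, in \cite[Section 9]{LM26}. The new observation is that the vertices give rise to orthogonal Haar functions or to disjoint intervals, so their total contribution does not grow with $p$. The proof ends with an induction in the manner of \cite{Got91,Ben03}.

\medskip\noindent\textbf{Outline.}
The theorems are stated in Section~\ref{sec:main}. Sections~\ref{sec:log} and~\ref{sec:poly} construct the two families of examples. Section~\ref{sec:free} derives Theorem~\ref{thm:free} from a derivative estimate, which is proved in Section~\ref{sec:geom}. Section~\ref{sec:rest} completes the proofs of the first two theorems, and Section~\ref{sec:back} holds auxiliary facts.

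\medskip\noindent\textbf{Notation and conventions.}
Throughout, $p\ge3$ and $t_j=j/p$. A vector $w\in\R^p$ is also read as the function $w(t_j)=w_j$, and
\[
\Delta_h^2w(t)=w(t+h)-2w(t)+w(t-h).
\]
For $z=(z_0,z_1,z_2)$, let $Q_z(t)=z_0+z_1t+z_2t^2$. The vector $Z=(Z_0,Z_1,Z_2)$ is standard Gaussian and $\1$ is the all-ones vector. Inequalities between vectors hold coordinatewise, $\preceq$ is the Loewner order, and $\partial_w$ is the derivative in direction $w$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a random variable, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ and $\|\xi\|_{\psi_2}=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$. Norms of functions on $[0,1]$ are written $\|\cdot\|_{L^q}$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the statement being proved, but never on $n$ or $p$.

\section{Main results}\label{sec:main}

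Fix $\nu>0$ and an even probability density $\varrho$ on $\R$ with
\begin{equation}\label{eq:spec}
\varrho(\omega)\asymp(1+|\omega|)^{-2\nu-1}.
\end{equation}
Except in Theorem~\ref{thm:free} and its proof, $\Sigma$ is the matrix defined by
\begin{equation}\label{eq:Sigma}
\langle c,\Sigma c\rangle=\int_\R\Big|\sum_{j=1}^pc_je^{\mathrm i\omega t_j}\Big|^2\varrho(\omega)\,d\omega,\qquad c\in\R^p.
\end{equation}
It is positive definite with unit diagonal. The Mat\'ern covariance of smoothness $\nu$ is an example, and $\nu=1/2$ includes the Ornstein--Uhlenbeck covariance. By Dudley's entropy bound and Gaussian concentration, every moment of $\|G\|_\infty$ is bounded in $p$.

\subsection{Sub-Gaussian entries}

Fix $B\ge2$. Let $\W_{n,p}(\psi_2)$ be the supremum of $\D_n$ over centered laws with covariance $\Sigma$ and $\max_j\|X_{1j}\|_{\psi_2}\le B$.

\begin{theorem}\label{thm:sg}
There are positive constants $c,C,n_0$, depending only on $\varrho$ and $B$, with the following properties.
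\begin{itemize}
\item[(a)] If $\nu<2$ and $\min\{n,p\}\ge n_0$, then
\[
\frac{c\log^{3/2}(\min\{n,p\})}{\sqrt n}\le\W_{n,p}(\psi_2)\le\frac{C\log(p)\sqrt{\log(pn)}}{\sqrt n}.
\]
\item[(b)] If $\nu>2$ and $n\ge n_0$, then $c/\sqrt n\le\W_{n,p}(\psi_2)\le C/\sqrt n$ for every $p$.
\end{itemize}
\end{theorem}

The two sides in (a) match whenever $\log p\asymp\log n$. The lower bound is attained on an orthant with an irregular corner, and we make no claim about cubes. For the law that we construct, it remains true when $G$ is replaced by any symmetric random vector. In particular, the Gaussian multiplier bootstrap has at least this error for every realization of the data. We do not determine the logarithmic factor at $\nu=2$.

\subsection{Finitely many moments}

Fix $q>2$ and $B\ge2+\sup_p(\E\|G\|_\infty^q)^{1/q}$. Let $\W_{n,p}(q)$ be the supremum of $\D_n$ over centered laws with covariance $\Sigma$ and $\E\|X_1\|_\infty^q\le B^q$. Recall $\gamma$ from \eqref{eq:gamma}.

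\begin{theorem}\label{thm:mom}
Let $\alpha,\eta>0$. There are positive constants $c,C,n_0$, depending only on $\varrho,q,B,\alpha,\eta$, such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(a)] If $n^{1/\min\{\nu,2\}}\le p\le n^\alpha$, then
\[
c\,n^{-\gamma}\log^{-3}(n)\le\W_{n,p}(q)\le C\,n^{-\gamma+\eta}.
\]
When $\nu>2$, the upper bound holds for every $p$.
\item[(b)] If $(q-3)(\nu-2)>2$, then $c/\sqrt n\le\W_{n,p}(q)\le C/\sqrt n$ for every $p$.
\end{itemize}
\end{theorem}

Note that $\gamma<1/2$ exactly when $(q-3)(\nu-2)<2$. With three moments, the exponent is $1/6$ for $\nu\le2$ and $(\nu-1)/(2\nu+2)$ for $\nu>2$. So no finite smoothness restores the classical Berry--Esseen rate. With four moments, the critical smoothness is $\nu=4$.

\subsection{A bound that does not involve the dimension}

For $w\in\R^p$ and $t\in[t_j,t_{j+1})$, put
\[
w'(t)=p(w_{j+1}-w_j)\quad(1\le j<p),\qquad w''(t)=p^2(w_{j+1}-2w_j+w_{j-1})\quad(1<j<p).
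\]
Both functions are set to zero on the rest of $[0,1]$. Define
\[
U_1(w,t)=\|w\|_\infty+|w'(t)|,\qquad U_2(w,t)=U_1(w,t)+|w''(t)|.
\]

\begin{theorem}\label{thm:free}
Let $\lambda,L_0>0$, and let $q_1,q_2\in(1,\infty)$ satisfy $2/q_1+1/q_2<1$. There is a constant $C$, depending only on these four numbers, with the following property. Let $X_1,\dots,X_n$ be centered and i.i.d., with any covariance $\Sigma$ of unit diagonal, and suppose that
\begin{equation}\label{eq:assume}
\Sigma\succeq\lambda^2\Cov(Q_Z),\qquad \sup_t\|U_2(X_1,t)\|_2\le L_0.
\end{equation}
Let $\Omega$ be an event determined by $X_1$, and let $\beta\ge1$ and $\theta\ge0$ satisfy
\[
\sup_t\|U_1(X_1,t)\1_\Omega\|_{q_1}^2\cdot\sup_t\|U_2(X_1,t)\1_\Omega\|_{q_2}\le\beta,
\qquad \sup_t\E\big[U_1(X_1,t)^2\1_{\Omega^c}\big]\le\theta.
\]
Then $\D_n\le C(\beta/\sqrt n+\theta)$.
\end{theorem}

The first condition in \eqref{eq:assume} concerns only three directions, so $\Sigma$ may be singular.

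\section{Proof of Theorem~\ref{thm:sg}(a)}\label{sec:log}

For the upper bound, apply Lemma~\ref{lem:HC} with $a=CB\sqrt{\log(pn)}$. A union bound shows that the truncated second moment there is at most $B^2/n$ when $C$ is large.

For the lower bound, we first find an orthant whose Gaussian probability has large third derivatives in many directions. We then give the summands skewness in those directions.

\subsection{Nearly active constraints and third derivatives}

Let $b\in(\R\cup\{\infty\})^p$ and $g(x)=\PP(x+G\le b)$. Following \cite{LM26}, we call $\psi_j=-\partial_jg\ge0$ the facet functions. The next result is valid for every positive definite covariance.

\begin{proposition}\label{prop:glaeser}
Let $(f_i)$ be a finite family in $[0,\infty)^p$. Let $V=\sum_i\zeta_if_i$, where the $\zeta_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $G$, and put $\bar G=G+V$. For every $i$ and $R>0$,
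\[
\frac{R^2}{\phi(2R)}\,\E|\partial_{f_i}^3g(V)|\ \ge\
\PP\big(\bar G\le b,\ \bar G+Rf_i\not\le b,\ |\zeta_i|\le R\big)-2R\sum_{j=1}^pf_{ij}\,\E\psi_j(V).
\]
\end{proposition}

\begin{proof}
The function $\mu(z)=-\E[\partial_{f_i}g(V)\mid\zeta_i=z]$ is smooth and nonnegative. Put $I=\int_{-2R}^{2R}|\mu''|$, and note that $\phi(2R)I\le\E|\partial^3_{f_i}g(V)|$. For $|z|\le R$ and $0\le s\le R$,
\[
\mu(z+s)\le\mu(z+s)+\mu(z-s)\le2\mu(z)+RI.
\]
Since $f_i\ge0$, integration in $s$ gives
\[
\PP\big(\bar G\le b,\ \bar G+Rf_i\not\le b\mid\zeta_i=z\big)=\int_0^R\mu(z+s)\,ds\le2R\mu(z)+R^2I.
\]
Integrate against $\phi(z)\1\{|z|\le R\}$ and use $\E\mu(\zeta_i)=\sum_jf_{ij}\E\psi_j(V)$.
\end{proof}

\subsection{Bumps at many scales}

Let $K$ be a large even integer with $2^K\le p$, and let $\Kc=\{K/2,\dots,K\}$. For $k\in\Kc$, put
\[
\kappa_k=2^{K-k}\lfloor p2^{-K}\rfloor/p\in[2^{-k-1},2^{-k}],\qquad \eps_k=c_0\kappa_k^\nu.
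\]
Fix a smooth $\chi$ with $\1_{[0,1]}\le\chi\le\1_{(-1,2)}$. Define vectors $f_{k,i}(t)=\eps_k\chi(t/\kappa_k-i)$, keeping the integers $i$ for which $f_{k,i}\ne0$. Then $\sum_if_{k,i}\le3\eps_k\1$.

\begin{lemma}\label{lem:frame}
If the constant $c_0$ is small enough, then $\sum_{k,i}f_{k,i}f_{k,i}^\top\preceq\Sigma$.
\end{lemma}

\begin{proof}
Fix $c\in\R^p$. Let $\hat c(\omega)=\sum_jc_je^{\mathrm i\omega t_j}$ and $F(s)=\sum_jc_j\chi((t_j-s)/\kappa)$. The Sobolev inequality on intervals of length $\kappa$, Plancherel's theorem and the rapid decay of $\hat\chi$ give
\[
\sum_iF(i\kappa)^2\lesssim\int_\R\big(\kappa^{-1}F^2+\kappa F'^2\big)\lesssim\kappa\int_\R\frac{|\hat c(\omega)|^2}{(1+\kappa|\omega|)^{2\nu+2}}\,d\omega.
\]
Now use $\sum_k\kappa_k^{2\nu+1}(1+\kappa_k|\omega|)^{-2\nu-2}\lesssim(1+|\omega|)^{-2\nu-1}$ and \eqref{eq:Sigma}.
\end{proof}

Let $T=\kappa_K\Z\cap(0,1]$, a subset of the grid with at most $2^{K+1}$ points. Let $b$ equal the parabola of Lemma~\ref{lem:parabola} on $T$, and $+\infty$ off $T$. Let $g$ be the corresponding orthant probability.

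\begin{proposition}\label{prop:sum}
If $\nu<2$ and $K$ is large enough, there is $x_*\in\R^p$ such that
\[
\sum_{k\in\Kc}\frac1{\eps_k}\sum_i|\partial^3_{f_{k,i}}g(x_*)|\gtrsim K.
\]
\end{proposition}

\begin{proof}
Form $V$ and $\bar G$ from the family $(f_{k,i})$, so that $\Cov(\bar G)\preceq2\Sigma$. By Lemma~\ref{lem:CM} we may write $\bar G=\lambda Z_0\1+G^\circ$, with $Z_0$ independent of $G^\circ$ and the $\zeta_{k,i}$. The same lemma gives $\sum_j\psi_j=-\partial_{\1}g\le1/\lambda$. Let $J$, $M$ and $\Gc$ be the maximizer, the maximum and the event of Lemma~\ref{lem:parabola} for $G^\circ$ and $T$.

We will choose a large integer $N$, then a large $R$, and finally take $K$ large. For $t\in T\cap[1/4,3/4]$, let $\Xi(t)$ be the Gaussian vector with entries
\[
\eps_k^{-1}\Delta^2_{m\kappa_k}G^\circ(t)\quad\text{and}\quad\zeta_{k,\lfloor t/\kappa_k\rfloor+m},\qquad k\in\Kc,\ 1\le m\le N.
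\]
We claim that its covariance has operator norm at most $C_N$. Put $u(x)=\min\{|x|^{-\nu},|x|^{2-\nu}\}$. Because $0<\nu<2$, both $\sup_\omega\sum_ku(\kappa_k\omega)$ and $\int u(x)\,dx/|x|$ are bounded. So for fixed $m$, formula \eqref{eq:Sigma} and the Cauchy--Schwarz inequality give
\[
\Var\Big(\sum_k\frac{a_k}{\eps_k}\Delta^2_{m\kappa_k}G^\circ(t)\Big)
\le C_N\int_\R\Big(\sum_k|a_k|u(\kappa_k\omega)\Big)^2\frac{d\omega}{|\omega|}\le C_N\sum_ka_k^2.
\]
The remaining entries are independent standard normal variables, and the claim follows. Since $\Xi(t)$ has at most $2NK$ entries and $|T|\le2^{K+1}$, Gaussian concentration yields
\[
\E\max_t\|\Xi(t)\|_2^2\le C_NK.
\]

On $\Gc$, call a scale $k$ \emph{tame} if all entries of $\Xi(J)$ at that scale are at most $R/4$ in absolute value. The expected number of scales that are not tame is at most $16C_NK/R^2$. Choose $R\ge1$ so that this is at most $K/8$. Since $\PP(\Gc)\ge7/8$,
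\[
\sum_{k\in\Kc}\PP(\Gc,\ k\text{ is tame})\ge K/4.
\]

Suppose that $\Gc$ holds, $k$ is tame, and
\begin{equation}\label{eq:layer}
-R\eps_k/2\le\lambda Z_0+M\le0.
\end{equation}
Then $\bar G\le b$. Since $\kappa_k^2/\eps_k\to0$ uniformly over $\Kc$ as $K\to\infty$, inequality \eqref{eq:drop} shows that
\[
(\bar G-b)(J+m\kappa_k)>-R\eps_k,\qquad 1\le m\le N.
\]
For $i=\lfloor J/\kappa_k\rfloor+m$, the bump $f_{k,i}$ equals $\eps_k$ at $J+m\kappa_k$. Hence the event in Proposition~\ref{prop:glaeser} occurs for at least $N$ bumps at scale $k$.

On $\Gc$, the conditional probability of \eqref{eq:layer} given $G^\circ$ and the $\zeta_{k,i}$ is at least $c_1R\eps_k$ as soon as $R\eps_k\le1$. Here $c_1>0$ does not depend on $N$ or $R$. Summing Proposition~\ref{prop:glaeser} with weights $\eps_k^{-1}$, we obtain
\[
\frac{R^2}{\phi(2R)}\,\E\sum_{k\in\Kc}\frac1{\eps_k}\sum_i|\partial^3_{f_{k,i}}g(V)|\ge\Big(\frac{c_1N}4-\frac6\lambda\Big)RK.
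\]
Choose $N$ so that the bracket is at least $1$, and let $x_*$ be a suitable value of $V$.
\end{proof}

\subsection{Concluding the proof}

Let $s_{k,i}\in\{\pm1\}$ be the sign of $\partial^3_{f_{k,i}}g(x_*)$. Put
\[
a=c_2\sqrt K,\qquad \pi_k=\frac{|\Kc|\eps_k^2}{2a^2},
\]
where $c_2$ is a small constant. For large $K$ we have $\pi_k\le1/8$. Choose $k$ uniformly from $\Kc$. Given $k$, let the $\xi_i$ be independent Bernoulli$(\pi_k)$ variables, and set
\[
Y=\frac a{\eps_k}\sum_is_{k,i}(\xi_i-\pi_k)f_{k,i}.
\]
This vector is centered, and $\Cov(Y)\preceq\frac12\sum_{k,i}f_{k,i}f_{k,i}^\top\preceq\Sigma/2$. Since $\E(\xi_i-\pi_k)^3\ge\pi_k/2$, Proposition~\ref{prop:sum} gives
\begin{equation}\label{eq:cubic}
\E\,\partial_Y^3g(x_*)\ge\frac a4\sum_{k\in\Kc}\frac1{\eps_k}\sum_i|\partial^3_{f_{k,i}}g(x_*)|\gtrsim K^{3/2}.
\end{equation}

Let $X_1=Y+G^*$, where $G^*\sim\mathcal N(0,\Sigma-\Cov Y)$ is independent of $Y$. We have $|Y_j|\le3a$ and $\E Y_j^2\lesssim2^{-\nu K}$. The inequality $e^x\le1+xe^x$ therefore gives
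\[
\E e^{16Y_j^2}\le1+C2^{-\nu K}e^{144c_2^2K}\le2,
\]
provided that $c_2$ is small and $K$ is large. Thus $\|X_{1j}\|_{\psi_2}\le1/4+\sqrt{8/3}<2$.

By Lemma~\ref{lem:frame}, each bump has $\|f_{k,i}\|_\Sigma\le1$ in the notation of Lemma~\ref{lem:edge}. Hence $\|Y\|_\Sigma\le2^{CK}$. Take $K$ to be the largest even integer below $c_3\log\min\{n,p\}$, with $c_3$ so small that $2^K\le p$ and $2^{6CK}\le\sqrt n$. For the orthant $A=\{x:x\le b-x_*\}$, Lemma~\ref{lem:edge} and \eqref{eq:cubic} give
\[
\PP(S_n\in A)-\PP(G\in A)\ge\frac{cK^{3/2}-C}{\sqrt n}.
\]
This proves the lower bound. \qed

\medskip
Applying Lemma~\ref{lem:edge} also to $-Y$ shows that $\PP(S_n\in A)-\PP(S_n\in-A)\gtrsim K^{3/2}/\sqrt n$. This justifies the remark on symmetric approximations after Theorem~\ref{thm:sg}.

\section{Proof of the lower bound in Theorem~\ref{thm:mom}(a)}\label{sec:poly}

We assume that $\gamma_0\le1/2$, since the other case is covered by part (b). Put
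\[
e_0=\nu+\bar\nu-2,\qquad e_1=\frac{2\nu(q-1)}{q-2}-e_0,\qquad \kappa=(\sqrt n\log^2n)^{-1/e_1},\qquad s=\frac{\kappa^{e_0}}{\log n}.
\]
Checking the cases $\nu\le2$ and $\nu>2$ separately gives $e_0/(2e_1)=\gamma_0$ and $e_0/(\bar\nu-1)=\min\{\nu,2\}$. In particular, $s\ge n^{-\gamma_0}\log^{-3}n$. Let $h$ be the largest multiple of $1/p$ not exceeding $\kappa^{\bar\nu-1}/\log n$. The lower bound on $p$ ensures that $h\asymp\kappa^{\bar\nu-1}/\log n$ for large $n$. Hence $h\le\kappa$ and $s\asymp h\kappa^{\nu-1}$.

Split the spectral density into
\[
\varrho^\lo(\omega)=\frac{\varrho(\omega)}{1+|\kappa\omega|^{2\nu+6}},\qquad\varrho^\hi=\varrho-\varrho^\lo.
\]
Accordingly, $G=G^\lo+G^\hi$ with independent summands, and $\eps^2:=\int\varrho^\hi\asymp\kappa^{2\nu}$. Let $b$ be the parabola of Lemma~\ref{lem:parabola} on the full grid.

\begin{lemma}\label{lem:missing}
For large $n$, we have $\PP(G^\lo\le b)-\PP(G\le b)\gtrsim s$.
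\end{lemma}

\begin{proof}
Since $\varrho^\lo\gtrsim(1+|\omega|)^{-4\nu-7}$ uniformly in $\kappa\le1$, Lemma~\ref{lem:CM} gives an independent decomposition $G^\lo=\lambda Z_0\1+G^\circ$ with a constant $\lambda>0$. With $\Psi(m)=\Phi(-m/\lambda)$, we have
\begin{equation}\label{eq:Psi}
\PP(G^\lo+x\le b)=\E\Psi\big(\max_j(G^\circ+x-b)_j\big),\qquad x\in\R^p.
\end{equation}
Let $J$, $M$ and $\Gc$ be as in Lemma~\ref{lem:parabola}. The second differences of $G^\circ$ and $G^\lo$ coincide, and
\[
\Var(\Delta_h^2G^\circ(t))\le h^4\int\omega^4\varrho^\lo(\omega)\,d\omega\lesssim h^4\kappa^{2(\nu-\bar\nu)}\log n.
\]
As $p\le n^\alpha$, a union bound shows that $\max_t|\Delta^2_hG^\circ(t)|\lesssim h^2\kappa^{\nu-\bar\nu}\log n\asymp s$ with probability at least $7/8$. Let $\Gc'$ be the intersection of this event with $\Gc$. Since $h^2\lesssim s$, inequality \eqref{eq:drop} gives $(G^\circ-b)(J+h)\ge M-C_1s$ on $\Gc'$.

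Comparing the two points $J$ and $J+h$, we find $\max_j(G^\circ+G^\hi-b)_j\ge M+\Gamma$, where
\[
\Gamma=G^\hi(J)+\1_{\Gc'}\big(G^\hi(J+h)-G^\hi(J)-C_1s\big)_+.
\]
Given $G^\circ$, the first term has mean zero. The increment in the second term is centered Gaussian, and the frequencies in $[1/\kappa,2/\kappa]$ alone give it variance at least $ch^2\kappa^{2\nu-2}\asymp s^2$. Therefore $\E(\Gamma\mid G^\circ)\ge cs\1_{\Gc'}$. Also, $\E\Gamma^2\lesssim\eps^2$.

The function $\Psi$ is decreasing, $\Psi''$ is bounded, and $\Psi'(M)\le-c$ on $\Gc'$. Consequently,
\[
\PP(G\le b)\le\E\Psi(M+\Gamma)\le\E\Psi(M)-cs+C\eps^2.
\]
Finally, $\E\Psi(M)=\PP(G^\lo\le b)$, and $\eps^2/s\asymp\kappa^{\min\{\nu,2\}}\log n\to0$.
\end{proof}

We now define the summands. Let $a=\eps^{-2/(q-2)}$ and
\[
X_1(t)=G^\lo(t)+\sqrt2\,a\,\xi\cos(\omega_*t+\vartheta).
\]
Here $\xi$ is Bernoulli$(a^{-q})$, the frequency $\omega_*$ has density $\varrho^\hi/\eps^2$, the phase $\vartheta$ is uniform on $[0,2\pi]$, and all four ingredients are independent. Since $a^{2-q}=\eps^2$, the covariance of $X_1$ is exactly $\Sigma$. Moreover,
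\[
(\E\|X_1\|_\infty^q)^{1/q}\le(\E\|G\|_\infty^q)^{1/q}+\sqrt2\le B.
\]
By \eqref{eq:Psi}, the map $x\mapsto\PP(G^\lo+x\le b)$ is $(1/\lambda)$-Lipschitz for the maximum norm. Hence
\[
\big|\PP(S_n\le b)-\PP(G^\lo\le b)\big|\lesssim\sqrt n\,a^{1-q}\asymp\sqrt n\,\kappa^{e_0+e_1}=\frac s{\log n}.
\]
Together with Lemma~\ref{lem:missing}, this gives $\D_n\gtrsim s$ for large $n$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{sec:free}

By monotone limits, it is enough to treat $A=\prod_j[a_j^-,a_j^+]$ with finite $a_j^-<a_j^+$. Let
\[
m(x)=\max_j\max\{x_j-a_j^+,\ a_j^--x_j\}
\]
be the largest violation of a constraint. Let $m_{\le y}$ and $m_{>y}$ be the same maximum over $t_j\le y$ and over $t_j>y$, with $\max\emptyset=-\infty$. For a scale $r>0$, define
\[
\Ec=\{x:|m(x)|\le3r\},\qquad \Ec_y=\{x:|m_{\le y}(x)|\le3r,\ |m_{>y}(x)|\le3r\}\subset\Ec.
\]
The indicator of each of these sets is a signed sum of at most four indicators of rectangles.

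Let $N\sim\mathcal N(0,I_p)$ be independent of everything else, and put $F(x)=\PP(x+\epsilon N\in A)$. The parameter $\epsilon>0$ only provides differentiability, and no constant will depend on it. Let $\MM$ be the uncentered Hardy--Littlewood maximal operator on $[0,1]$, and put
\[
H_w=\MM\big(U_1(w,\cdot)^2\big)\,\MM\big(U_2(w,\cdot)\big).
\]
Note that $H_w\ge U_1(w,\cdot)^3$ almost everywhere.

\subsection{Derivative bounds}

Call a smooth function $\kk$ \emph{admissible} if it is supported in $(-1,1)^3$ and its partial derivatives of orders $0$ to $3$ are bounded by $1$. The following estimate is proved in Section~\ref{sec:geom}.

\begin{proposition}\label{prop:deriv}
Let $\kk$ be admissible, let $g(x)=\int F(x+rQ_z)\kk(z)\,dz$, and let $w\in\R^p$. The following hold with absolute constants.
\begin{itemize}
\item[(a)] For all $x$, we have $|\partial_w^2g(x)|\lesssim r^{-2}\|U_1(w,\cdot)\|_{L^2}^2\,\PP(x+\epsilon N\in\Ec)$.
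\item[(b)] There is a signed measure $\mu_w$ on rectangles, of total variation $\lesssim r^{-3}\|H_w\|_{L^1}$, such that for all $x$,
\[
\Big|\partial_w^3g(x)-\int\PP(x+\epsilon N\in A')\,\mu_w(dA')\Big|\lesssim r^{-3}\int_0^1H_w(y)\,\PP(x+\epsilon N\in\Ec_y)\,dy.
\]
\end{itemize}
\end{proposition}

Now let $g_r(x)=\E F(x+rQ_Z)$. By a smooth partition of unity, the density of $Z$ is a sum of translates of admissible functions with summable coefficients. Hence
\begin{equation}\label{eq:pointwise}
|\partial_w^2g_r|\lesssim r^{-2}\|U_1(w,\cdot)\|^2_{L^2},\qquad|\partial_w^3g_r|\lesssim r^{-3}\|H_w\|_{L^1}.
\end{equation}
Averaging over a nearly Gaussian vector improves the powers of $r$. Define $q_0>1$ by $1/q_0=2/q_1+1/q_2$, and put $\delta=(1-1/q_0)/3$.

\begin{lemma}\label{lem:avg}
Let $G'$ be centered Gaussian with $\Cov(G')\succeq\frac12\lambda^2\Cov(Q_Z)$. Let $S$ be a random vector whose rectangle probabilities differ from those of $G'$ by at most $\D$. For $0<r\le2$ and all $x,w$,
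\begin{align*}
|\E\,\partial_w^2g_r(S+x)|&\lesssim\|U_1(w,\cdot)\|_{L^2}^2\,\big(r^{-1}+\D r^{-2}\big),\\
|\E\,\partial_w^3g_r(S+x)|&\lesssim\|H_w\|_{L^{q_0}}\,\big(r^{-2+\delta}+\D r^{-3}\big).
\end{align*}
\end{lemma}

\begin{proof}
We first show that, uniformly in $x$,
\begin{equation}\label{eq:anti}
\PP(G'+x\in\Ec)\lesssim r,\qquad\int_0^1\PP(G'+x\in\Ec_y)\,dy\lesssim r^{4/3}.
\end{equation}
Write $G'$ as $\lambda Q_Z/\sqrt2$ plus an independent vector, and condition on everything except $Z_0$ and $Z_1$. The largest upper violation and the largest lower violation are affine in $Z_0$, with slopes $\pm\lambda/\sqrt2$. This gives the first bound.

The set $I=\{y:G'+x\in\Ec_y\}$ is an interval, because $m_{\le y}$ and $m_{>y}$ are monotone in $y$. Let $d=r^{1/3}$. If $|I|\ge3d$, then $I$ contains $y$ and $y+d$ for some $y\in d\Z$. Then $|m_{\le y}|\le3r$ and $|m_{>y+d}|\le3r$. After specifying whether each maximum is an upper or a lower violation, these two conditions imply
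\[
|Z_0+\varphi_1(Z_1)|\le Cr,\qquad|Z_0+\varphi_2(Z_1)|\le Cr.
\]
Here $\varphi_1$ and $\varphi_2$ are continuous and piecewise linear, with slopes at most $y$ and at least $y+d$ respectively. So $Z_1$ is confined to an interval of length $Cr/d$, and then $Z_0$ to one of length $Cr$. A union bound over $y$ gives $\PP(|I|\ge3d)\lesssim r^2/d^2$. Since $I\ne\emptyset$ forces $G'+x\in\Ec$, we get $\E|I|\lesssim dr+r^2/d^2\lesssim r^{4/3}$. This proves \eqref{eq:anti}.

By \eqref{eq:anti} and H\"older's inequality,
\[
\int_0^1H_w(y)\,\PP(G'+x\in\Ec_y)\,dy\lesssim\|H_w\|_{L^{q_0}}\,r^{1+\delta}.
\]
Replacing $G'$ by $S$ changes the probability of any translate of $\Ec$ or $\Ec_y$ by at most $4\D$. Now apply Proposition~\ref{prop:deriv} to each piece of the partition of unity, conditioning on $N$. Part (a) gives the first claim. Part (b) gives
\[
|\E\,\partial_w^3g_r(S+x)-\E\,\partial_w^3g_r(G'+x)|\lesssim r^{-3}\|H_w\|_{L^{q_0}}(\D+r^{1+\delta}).
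\]
Finally, $\E\,\partial_w^3g_r(G'+x)$ is an average of values of $\partial_w^3g_{r'}$ with $r'^2=r^2+\lambda^2/2$. By \eqref{eq:pointwise}, its absolute value is $\lesssim\|H_w\|_{L^1}$.
\end{proof}

\subsection{Concluding the proof}

The operator $\MM$ is bounded on $L^s[0,1]$ for $s>1$ \cite[Chapter I]{Ste70}. So H\"older's inequality gives
\[
\|H_w\|_{L^{q_0}}\lesssim\|U_1(w,\cdot)\|^2_{L^{q_1}}\|U_2(w,\cdot)\|_{L^{q_2}}.
\]
A second application, on the probability space, yields
\begin{equation}\label{eq:Hmom}
\E\big[\|H_{X_1}\|_{L^{q_0}}\1_\Omega\big]\lesssim\beta,\qquad\E\|H_G\|_{L^{q_0}}\lesssim1.
\end{equation}
For the Gaussian bound, we used \eqref{eq:assume}, the inequality $\|w\|_\infty\le|w_1|+\|w'\|_{L^1}$ and the equivalence of Gaussian moments.

Put $\tau_k=\beta/\sqrt k+\theta$. We prove by induction on $k$ that $\D_k\le C_*\tau_k$. Let $\sigma=C_0\tau_k$, where the constants $2\le C_0\le C_*$ will be fixed below. The claim is trivial if $\sigma>1$. So assume $\sigma\le1$, which implies $k\ge4$.

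By Lemma~\ref{lem:smooth}, it suffices to bound $\E g_\sigma(S_k)-\E g_\sigma(G)$ uniformly in $A$ and $\epsilon$. Indeed, we may then let $\epsilon\to0$, since adding $\sigma Q_Z$ leaves no mass on the boundary of $A$.

Replace $X_k,\dots,X_1$ one at a time by independent copies of $G$. At step $i$, the Gaussian summands already present supply, by \eqref{eq:assume}, an independent multiple of $Q_Z$. So the test function is an average of translates of $g_{r_i}$, where
\[
r_i^2=\sigma^2+\lambda^2(k-i)/k\le2.
\]
Expand it to second order in the $i$th summand. The terms of order at most two have the same expectation for $X_i$ and for its Gaussian replacement. Bound the remainder for $X_i$ by third derivatives on its copy of $\Omega$, and by second derivatives on the complement. Use third derivatives for the Gaussian remainder.

If $i-1\ge k/2$, apply Lemma~\ref{lem:avg} with $S=k^{-1/2}\sum_{l<i}X_l$ and $\D=\D_{i-1}$. Otherwise $r_i\ge\lambda/2$, and we apply \eqref{eq:pointwise}. In view of \eqref{eq:Hmom}, the error at step $i$ is in both cases at most
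\[
\frac{C\tau_k}k\big(r_i^{-2+\delta}+\bar\D\,r_i^{-3}\big),\qquad\bar\D=\max_{k/2\le l<k}\D_l\le\sqrt2\,C_*\tau_k.
\]
Since $\sigma^2\ge1/k$, we have $k^{-1}\sum_ir_i^{-2+\delta}\lesssim1$ and $k^{-1}\sum_ir_i^{-3}\lesssim1/\sigma$. Adding the smoothing error, we obtain
\[
\D_k\le C_1\big(C_0+C_*/C_0\big)\tau_k,
\]
where $C_1\ge1$ does not depend on $C_0$ or $C_*$. The choices $C_0=2C_1$ and $C_*=2C_1C_0$ close the induction. \qed

\section{Proof of Proposition~\ref{prop:deriv}}\label{sec:geom}

By scaling, we may assume $r=1$. For $j<l<m$, write $w[j,l]$ and $w[j,l,m]$ for the divided differences of $w$ at the corresponding grid points. The associated Vandermonde determinants are
\[
v_j=1,\qquad v_{jl}=t_l-t_j,\qquad v_{jlm}=(t_l-t_j)(t_m-t_l)(t_m-t_j).
\]

\subsection{Quadratics that touch the boundary}

Fix $x\in\R^p$. Call $z\in\R^3$ \emph{feasible} if $x+Q_z\in A$. An index $j$ is a \emph{contact} of $z$, with sign $\pm$, if $x_j+Q_z(t_j)=a_j^\pm$. A \emph{$d$-contact point} is a feasible $z$ with exactly $d$ contacts. Its \emph{pattern} lists their signs from left to right. Its \emph{span} is the open interval between the first and last contacts.

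\begin{lemma}\label{lem:contact}
\textup{(a)} For fixed $z_2$, the $2$-contact points with a given pattern have disjoint spans.

\textup{(b)} For every Borel set $I\subset[0,1]$ and every $w\in\R^p$,
\[
\sum v_{jlm}\,|w[j,l,m]|^3\lesssim\int_IH_w,
\]
where the sum is over the $3$-contact points with span in $I$, and $j<l<m$ are their contacts.
\end{lemma}

\begin{proof}
For feasible $z\ne z'$, let $P=Q_z-Q_{z'}\ne0$. Then $P\ge0$ at the $+$ contacts of $z$ and the $-$ contacts of $z'$. Likewise, $P\le0$ at the $-$ contacts of $z$ and the $+$ contacts of $z'$. Primes will denote contacts of $z'$. By reversing signs or time, we need to treat only the patterns named below.

\smallskip\noindent\emph{Part (a).} Here $P$ is affine. For the pattern $++$, it would vanish on the overlap of the two spans, so there is no overlap. For the pattern $+-$, its slope would be both nonpositive and nonnegative, which forces $P=0$. So this pattern occurs at most once.

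\smallskip\noindent\emph{Part (b).} The difference $w[l,m]-w[j,l]$ is at most the total variation of $w'$ on the span. Therefore
\begin{equation}\label{eq:dd}
|w[j,l,m]|\le\frac1{t_m-t_j}\int_{t_j}^{t_m}|w''|\le\MM(w'')(y),\qquad t_j<y<t_m.
\end{equation}
Let $h_{jlm}$ be the function $\1_{(t_j,t_l)}/v_{jl}-\1_{(t_l,t_m)}/v_{lm}$, normalized in $L^2$. It has mean zero, and
\begin{equation}\label{eq:haar}
v_{jlm}\,w[j,l,m]^2=\frac{v_{jl}v_{lm}}{v_{jm}}\big(w[j,l]-w[l,m]\big)^2=\Big(\int w'h_{jlm}\Big)^2.
\end{equation}

\smallskip\noindent\emph{The pattern $+++$.} A nonzero quadratic cannot weakly alternate in sign at four distinct points, because its third divided difference is zero. Hence the contacts of $z$ and $z'$ cannot interlace at four points. In particular, the two spans are disjoint or nested.

Suppose that $j\le j'<m'\le m$. If $j'<l<m'$, then we obtain an alternation at $j,j',l,m'$ when $j<j'$, and at $j',l,m',m$ when $m'<m$. When the spans coincide, we have $l\ne l'$ and $P$ vanishes at both endpoints, which again gives an alternation. So $l\notin(j',m')$, and $h_{jlm}$ is constant on the support of $h_{j'l'm'}$.

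The functions $h_{jlm}$ for this pattern are therefore orthonormal. By \eqref{eq:dd}, those with $|w[j,l,m]|>s$ are supported in $I\cap\{\MM(w'')>s\}$. Bessel's inequality and \eqref{eq:haar} give
\[
\sum v_{jlm}\,w[j,l,m]^2\,\1\{|w[j,l,m]|>s\}\le\int_I(w')^2\,\1\{\MM(w'')>s\}.
\]
Integration over $s>0$ bounds the contribution of this pattern by $\int_I(w')^2\MM(w'')\le\int_IH_w$.

\smallskip\noindent\emph{The patterns $++-$ and $+-+$.} For each of these patterns, we claim that the intervals $(t_j,t_l)$ are disjoint. Consider $++-$, and suppose that two such intervals overlap. After exchanging $z$ and $z'$ if necessary, $P$ is concave. We have $j<l'<m'$, with $P(t_j)\ge0$, $P(t_{l'})\le0$ and $P(t_{m'})\ge0$. This forces $P=0$, a contradiction. For $+-+$, the contacts of $z$ make the leading coefficient of $P$ strictly positive, while those of $z'$ make it strictly negative. So this pattern occurs at most once.

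For $y\in(t_j,t_l)$, formula \eqref{eq:haar} and Jensen's inequality give
\[
v_{jlm}\,w[j,l,m]^2\le2v_{jl}\Big(w[j,l]^2+\frac{v_{lm}}{v_{jm}}w[l,m]^2\Big)\le4v_{jl}\,\MM\big((w')^2\big)(y).
\]
Combining this with \eqref{eq:dd}, each term of the sum is at most $4\int_{t_j}^{t_l}H_w$. Disjointness finishes the proof.
\end{proof}

\subsection{Facets, edges and vertices}

Put $\mathsf T_0=\sum_j\partial_j$ and $\mathsf T_1=\sum_jt_j\partial_j$. Applied to $F$ at $x+Q_z$, these operators act as derivatives in $z_0$ and $z_1$. They can thus be moved onto $\kk$ by integration by parts. We use two identities between constant-coefficient operators:
\begin{align}
\partial_w^2&=\mathsf T_0\sum_jw_j^2\partial_j-\sum_{j<l}(w_j-w_l)^2\partial_j\partial_l,\label{eq:id2}\\
\partial_w^3&=\mathsf T_0^2\sum_jw_j^3\partial_j
-\sum_{j<l}(w_j-w_l)^2\Big((2w_j+w_l)\mathsf T_0+w[j,l](\mathsf T_1-t_j\mathsf T_0)\Big)\partial_j\partial_l\notag\\
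&\qquad-\sum_{j<l<m}v_{jlm}^2\,w[j,l,m]^3\,\partial_j\partial_l\partial_m.\label{eq:id3}
\end{align}
The first follows by expanding both sides. To obtain the second, multiply the first by $\partial_w$. In the terms indexed by $j$ and by $(j,l)$, write this factor respectively as
\begin{align*}
\partial_w&=w_j\mathsf T_0+\sum_{l\ne j}(w_l-w_j)\partial_l,\\
\partial_w&=w_j\mathsf T_0+w[j,l](\mathsf T_1-t_j\mathsf T_0)+\sum_{m\ne j,l}w[j,l,m](t_m-t_j)(t_m-t_l)\partial_m.
\end{align*}
It remains to collect the three pairs in each triple. If the triple has consecutive gaps $d_1,d_2$ and slopes $s_1,s_2$, the relevant sum is
\[
d_1d_2\big((d_1+d_2)(d_1s_1^2+d_2s_2^2)-(d_1s_1+d_2s_2)^2\big)=d_1^2d_2^2(s_1-s_2)^2=v_{jlm}^2\,w[j,l,m]^2.
\]
This proves \eqref{eq:id3}.

Next we interpret the derivatives in distinct coordinates. Apply the contact terminology to $\tilde x=x+\epsilon N$. For a set $\mathcal J$ of $d\le3$ indices, let $n_{\mathcal J}(z_d,\dots,z_2)$ count the feasible points of $(-1,1)^3$ that have contact set $\mathcal J$ and the given last $3-d$ coordinates. Then
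\begin{equation}\label{eq:face}
\int_{(-1,1)^3}\Big|\Big(\prod_{j\in\mathcal J}\partial_j\Big)F(x+Q_z)\Big|\,dz\le\frac1{v_{\mathcal J}}\,\E\int n_{\mathcal J}(z_d,\dots,z_2)\,dz_d\cdots dz_2,
\end{equation}
with no integral on the right when $d=3$. To see this, note that $F$ is a product over coordinates. The derivative of its $j$th factor is a difference of two normal densities, one for each endpoint $a_j^\pm$. For each choice of endpoints, change variables from $z_0,\dots,z_{d-1}$ to
\[
\epsilon N_j=a_j^\pm-x_j-Q_z(t_j),\qquad j\in\mathcal J.
\]
The Jacobian is $v_{\mathcal J}$, and additional contacts occur with probability zero. This gives \eqref{eq:face}.

Since $\|Q_z\|_\infty\le3$ on the cube, the existence of a feasible point there with a contact implies $\tilde x\in\Ec$. Moreover, its span is contained in
\[
I=\{y:\tilde x\in\Ec_y\}.
\]

\subsection{Concluding the proof}

\emph{Part (a).} For fixed $(z_1,z_2)$, at most two feasible points have contacts. So by \eqref{eq:face}, the first term of \eqref{eq:id2} contributes $\lesssim\|w\|_\infty^2\PP(\tilde x\in\Ec)$. For the second term, use $(w_j-w_l)^2/v_{jl}\le\int_{t_j}^{t_l}(w')^2$ and Lemma~\ref{lem:contact}(a). Its contribution is $\lesssim\|w'\|_{L^2}^2\PP(\tilde x\in\Ec)$.

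\smallskip\noindent\emph{Part (b).} Jensen's inequality gives
\[
\frac{(w_j-w_l)^2}{v_{jl}}\big(\|w\|_\infty+|w[j,l]|\big)\le\int_{t_j}^{t_l}U_1(w,\cdot)^3\le\int_{t_j}^{t_l}H_w.
\]
Hence \eqref{eq:face} and the two parts of Lemma~\ref{lem:contact} bound the contributions of the second and third terms of \eqref{eq:id3} by a multiple of
\[
\E\int_IH_w=\int_0^1H_w(y)\,\PP(\tilde x\in\Ec_y)\,dy.
\]

For the first term, let $u=(w_j^3)_j$ and $\mathsf T_{>y}=\sum_{t_j>y}\partial_j$. Then
\[
\sum_jw_j^3\partial_j=u_1\mathsf T_0+\int_{t_1}^{t_p}u'(y)\,\mathsf T_{>y}\,dy,\qquad|u_1|\le\|H_w\|_{L^1},\qquad|u'|\le3H_w.
\]
The function $\mathsf T_0^3g(x)=-\int F(x+Q_z)\,\partial_{z_0}^3\kk(z)\,dz$ is already a signed mixture of probabilities $\PP(\tilde x\in A')$, with total variation at most $8$.

For fixed $y$, factor $F=F_{\le y}F_{>y}$ according to the position of the coordinates. We have
\[
\mathsf T_0^2\mathsf T_{>y}g(x)=\int F_{\le y}(x+Q_z)\,\partial_{z_0}\big[F_{>y}(x+Q_z)\big]\,\partial_{z_0}^2\kk(z)\,dz.
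\]
If the first factor is replaced by $F_{\le y}(x)$, the integral becomes
\[
-\int F_{\le y}(x)F_{>y}(x+Q_z)\,\partial^3_{z_0}\kk(z)\,dz.
\]
This is again a mixture of the required form, in which $A'$ is obtained by shifting the sides of $A$ with $t_j>y$. To bound the error of the replacement, note that on the cube
\begin{align*}
|F_{\le y}(x+Q_z)-F_{\le y}(x)|&\le\PP(|m_{\le y}(\tilde x)|\le3),\\
\int_{-1}^1\big|\partial_{z_0}[F_{>y}(x+Q_z)]\big|\,dz_0&\le2\,\PP(|m_{>y}(\tilde x)|\le3).
\end{align*}
The second line holds because, given $N$, the underlying indicator jumps at most twice as a function of $z_0$, and it is constant if $|m_{>y}(\tilde x)|>3$. The two events on the right are independent, so the error is $\lesssim\PP(\tilde x\in\Ec_y)$. Integrating against $u'(y)\,dy$ completes the proof. \qed

\section{Proofs of the remaining bounds in Theorems~\ref{thm:sg} and~\ref{thm:mom}}\label{sec:rest}

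\noindent\emph{The lower bounds in both parts (b).} Let $\lambda\le1$ be as in Lemma~\ref{lem:CM}. Put $Y=\frac\lambda8(\xi-\frac14)\1$, where $\xi$ is Bernoulli$(1/4)$. The vector $X_1=Y+G^*$ of Lemma~\ref{lem:edge} belongs to both classes, and $\|Y\|_\Sigma\le1$. For $A=\{x:x_1\le0\}$, that lemma gives
\[
\PP(S_n\in A)-\PP(G\in A)=\frac{\phi(0)\,\E Y_1^3}{6\sqrt n}+O(1/n).
\]

\noindent\emph{The upper bound in Theorem~\ref{thm:mom}(a) for $\nu\le2$.} Lemma~\ref{lem:HC} with $a=n^{1/q}$ gives $\D_n\lesssim n^{1/q-1/2}\log p$, and here $\gamma=1/2-1/q$.

\medskip
From now on $\nu>2$, and we write $X$ for $X_1$. By \eqref{eq:Sigma}, the second moments of $X'(t)$ and $X''(t)$ are bounded. Since $\|X\|_\infty\le|X(t_1)|+\|X'\|_{L^1}$, this and Lemma~\ref{lem:CM} verify \eqref{eq:assume}. The next lemma trades the surplus smoothness for higher moments.

\begin{lemma}\label{lem:interp}
Let $\nu>2$ and $d\in\{1,2\}$. For every $t$ and $\kappa>0$, there is a random variable $\mathcal R\ge0$ with
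\[
U_d(X,t)\le C\kappa^{-d}\|X\|_\infty+\mathcal R,\qquad\|\mathcal R\|_2\lesssim\kappa^{\nu-d}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil\nu\rceil$. If $\kappa\ge1/(4\ell)$, take $\mathcal R=U_d(X,t)$. If $\kappa\le1/p$, or if $t\notin[t_1,t_p)$ and $\kappa\le1$, take $\mathcal R=0$.

Otherwise, round $\kappa$ down to a multiple of $1/p$, and suppose that $t\in[t_j,t_{j+1})$. Choose $\ell+1$ grid points with spacing $\kappa$, starting from $t_j$ and moving toward the farther end of the grid. Let $P$ be the polynomial of degree at most $\ell$ that interpolates $X$ at these points. For $1\le e\le d$, its discrete derivatives satisfy $|P^{(e)}(t)|\lesssim\kappa^{-e}\|X\|_\infty$.

The linear functional $X\mapsto(X-P)^{(e)}(t)$ annihilates polynomials of degree at most $\ell$. Its value at $s\mapsto\exp(\mathrm i\omega s)$ therefore has modulus at most
\[
C\kappa^{-e}\min\{|\kappa\omega|^{\ell+1},|\kappa\omega|^e\}.
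\]
This follows by subtracting the Taylor polynomial when $|\kappa\omega|\le1$, and from the triangle inequality otherwise. As $e<\nu<\ell+1$, formula \eqref{eq:Sigma} gives $\|(X-P)^{(e)}(t)\|_2\lesssim\kappa^{\nu-e}\le\kappa^{\nu-d}$. Take $\mathcal R=\sum_{e\le d}|(X-P)^{(e)}(t)|$.
\end{proof}

Put $q_*=(3\nu-4)/(\nu-2)$, so that $q>q_*$ is equivalent to $(q-3)(\nu-2)>2$. Let $\tilde q>q_*$, and suppose that $\E[\|X\|_\infty^{\tilde q}\1_\Omega]\le L^{\tilde q}$ with $L\ge1$. Define
\[
\frac1{\bar q_d}=\frac1{\tilde q}+\frac d\nu\Big(\frac12-\frac1{\tilde q}\Big),\qquad d=1,2.
\]
For $\pi\in(0,1)$, apply Lemma~\ref{lem:interp} with $\kappa^\nu=L\pi^{1/2-1/\tilde q}$, and use Markov's inequality on both terms. This gives
\[
\PP\big(U_d(X,t)\1_\Omega>CL^{1-d/\nu}\pi^{-1/\bar q_d}\big)\le\pi.
\]
Thus $\|U_d(X,t)\1_\Omega\|_{q_d}\lesssim L^{1-d/\nu}$ whenever $q_d<\bar q_d$. The condition $\tilde q>q_*$ is exactly $2/\bar q_1+1/\bar q_2<1$. So Theorem~\ref{thm:free} applies with
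\begin{equation}\label{eq:beta}
\beta=CL^{3-4/\nu}.
\end{equation}

\noindent\emph{The upper bound in Theorem~\ref{thm:mom}(b).} Take $\tilde q=q$, $L=B$, and let $\Omega$ be the whole space. Then $\theta=0$. This also proves part (a) when $q>q_*$.

\medskip\noindent\emph{The upper bound in Theorem~\ref{thm:sg}(b).} Extend $X$ by linear interpolation. For every $q>2$,
\[
\|X\|_\infty^q\le|X(t_1)|^q+q\int_{t_1}^{t_p}|X|^{q-1}|X'|.
\]
By the Cauchy--Schwarz inequality and the sub-Gaussian assumption, the right side has bounded expectation. Apply the previous case with any $q>q_*$.

\medskip\noindent\emph{The upper bound in Theorem~\ref{thm:mom}(a) for $q\le q_*$.} Let $\Omega=\{\|X\|_\infty\le a\}$, where $a^{1+(q-2)/\nu}=\sqrt n$. Lemma~\ref{lem:interp} with $\kappa^{2\nu}=a^{2-q}$ shows that we may take
\[
\theta\lesssim\kappa^{-2}a^{2-q}+\kappa^{2\nu-2}\asymp a^{-(q-2)(1-1/\nu)}=n^{-\gamma}.
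\]
In \eqref{eq:beta} we may take $L=Ba^{1-q/\tilde q}$. As $\tilde q\downarrow q_*$, the resulting exponent of $a$ in $\beta$ tends to $1-(q-2)(1-2/\nu)$. Hence $\beta/\sqrt n\lesssim n^{-\gamma+\eta}$ when $\tilde q$ is close enough to $q_*$. \qed

\section{Background results}\label{sec:back}

The first lemma is Corollary 1.3 of \cite{HC26}, specialized to i.i.d.\ summands. It is obtained there by truncation from the bounded case, which is also Theorem 1 of \cite{CCKK26}. We use it only for the upper bounds with $\nu\le2$.

\begin{lemma}\label{lem:HC}
There is an absolute constant $C$ such that, for centered i.i.d.\ vectors with unit variances and every $a>0$,
\[
\D_n\le\frac{C\,\E\|G\|_\infty}{\sqrt n}\Big(a\log(ep)+\frac na\,\E\big[\|X_1\|_\infty^2\1\{\|X_1\|_\infty>a\}\big]\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:CM}
Let $\tilde\Sigma$ be defined as in \eqref{eq:Sigma} from an even integrable function $\tilde\varrho\ge c(1+|\omega|)^{-\ell}$. There is $\lambda>0$, depending only on $c$ and $\ell$, such that $\tilde\Sigma\succeq\lambda^2\Cov(Q_Z)\succeq\lambda^2\1\1^\top$.
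\end{lemma}

\begin{proof}
Each of $1,t,t^2$ agrees on $[0,1]$ with a smooth compactly supported function $f$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big|\sum_ju_jf(t_j)\Big|^2\lesssim\langle u,\tilde\Sigma u\rangle\int_\R\frac{|\hat f|^2}{\tilde\varrho},\qquad u\in\R^p.
\]
The last integral is finite. Sum over the three functions.
\end{proof}

\begin{lemma}\label{lem:parabola}
Let $\Lambda=8\sqrt2\sup_p\E\|G\|_\infty$ and $b(t)=40\Lambda(t-1/2)^2$. Let $T=d\Z\cap(0,1]$, where $d\le1/10$ is a positive multiple of $1/p$. Let $G^\circ$ be centered Gaussian with covariance $\preceq2\Sigma$. Let $M$ be the maximum of $G^\circ-b$ on $T$, and let $J$ be the first maximizer. The event $\Gc=\{\|G^\circ\|_\infty\le\Lambda\}$ has probability at least $7/8$. On this event, $|M|\le2\Lambda$, $J\in[1/4,3/4]$, and
\begin{equation}\label{eq:drop}
M-(G^\circ-b)(J+h)\le|\Delta_h^2G^\circ(J)|+80\Lambda h^2\qquad\text{for }h\in d\Z\cap(0,1/8].
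\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E\|G^\circ\|_\infty\le\sqrt2\,\E\|G\|_\infty$, so Markov's inequality bounds $\PP(\Gc^c)$. On $\Gc$, the function $G^\circ-b$ is at least $-1.1\Lambda$ at a point of $T$ nearest to $1/2$. It is at most $-1.5\Lambda$ outside $[1/4,3/4]$. Finally, the two numbers $M-(G^\circ-b)(J\pm h)$ are nonnegative, and their sum is $-\Delta_h^2(G^\circ-b)(J)$.
\end{proof}

The next lemma is a one-term Edgeworth expansion for summands with a Gaussian component. For positive definite $\Sigma$, write $\|w\|_\Sigma^2=\langle w,\Sigma^{-1}w\rangle$.

\begin{lemma}\label{lem:edge}
Let $Y$ be centered, with $\Cov(Y)\preceq\Sigma/2$ and $\|Y\|_\Sigma\le L$ almost surely, where $L\ge1$. Let $X_1=Y+G^*$, with $G^*\sim\mathcal N(0,\Sigma-\Cov Y)$ independent of $Y$. For a Borel set $A$, put $g_A(x)=\PP(x+G\in A)$. Then, with an absolute constant $C$,
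\[
\Big|\PP(S_n\in A)-\PP(G\in A)-\frac{\E\,\partial_Y^3g_A(0)}{6\sqrt n}\Big|\le\frac{CL^6}n.
\]
\end{lemma}

\begin{proof}
Let $f(x)=\PP(x+G^*\in A)$. Since $\Cov(G^*)\succeq\Sigma/2$, differentiating the Gaussian density gives
\[
|\partial_{w_1}\cdots\partial_{w_d}f|\le C_d\prod_{e\le d}\|w_e\|_\Sigma.
\]
Let $\tilde Y\sim\mathcal N(0,\Cov Y)$, so that $\E\|\tilde Y\|_\Sigma^4\le3L^4$. Replace the $n$ copies of $Y$ by copies of $\tilde Y$ one at a time, with a fourth-order Taylor remainder. This yields
\[
\PP(S_n\in A)-\PP(G\in A)=\frac1{6n^{3/2}}\sum_{i=1}^n\E\Theta(R_i)+O(L^4/n).
\]
Here $\Theta(x)=\E\,\partial_Y^3f(x)$, and $R_i$ is the normalized hybrid sum without its $i$th term. The second and third derivatives of $\Theta$, measured in $\|\cdot\|_\Sigma$, are $O(L^3)$. A second replacement argument therefore gives $\E\Theta(R_i)=\E\Theta(\tilde Y)+O(L^6/\sqrt n)$. Finally, $\E\Theta(\tilde Y)=\E\,\partial_Y^3g_A(0)$.
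\end{proof}

We end with a classical smoothing argument.

\begin{lemma}\label{lem:smooth}
Suppose that $\Sigma\succeq\lambda^2\1\1^\top$. Let $\D'$ be the rectangle distance between $S_k+\sigma Q_Z$ and $G+\sigma Q_Z$, where $Z$ is independent of $S_k$ and $G$. Then $\D_k\le2\D'+C\sigma/\lambda$.
\end{lemma}

\begin{proof}
For a compact rectangle $A$ and $s\in\R$, let $A^s=\{x:m(x)\le s\}$, with $m$ as in Section~\ref{sec:free}. The first argument in the proof of Lemma~\ref{lem:avg} gives $\PP(G\in A^s\setminus A^{-s})\le Cs/\lambda$ for $s>0$. Choose $R$ so that $|Z_0|+|Z_1|+|Z_2|\le R$ has probability $3/4$. On this event,
\[
A^{-2R\sigma}\subset A^{-R\sigma}-\sigma Q_Z\subset A\subset A^{R\sigma}-\sigma Q_Z\subset A^{2R\sigma}.
\]
Test the smoothed vectors on $A^{R\sigma}$ or $A^{-R\sigma}$, according to the sign of $\PP(S_k\in A)-\PP(G\in A)$. Conditioning on $Z$ gives
\[
\D'\ge\tfrac34\big(|\PP(S_k\in A)-\PP(G\in A)|-C\sigma/\lambda\big)-\tfrac14\D_k.
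\]
Take the supremum over $A$.
\end{proof}

\section{Statement on AI use}

This manuscript, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

\end{document}
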